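\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{Proof}[1][Proof]{\noindent{\bf #1:} }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\bf #1}}

\begin{document}
\title{When do large weights help?\\ Sharp limitations on approximation by deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the approximation power of deep neural networks depends on the bound $w$ on their parameters. The known Carl's type inequalities allow a gain of $\log w$ bits per parameter and layer. We show that the true gain is governed by the free knot spline approximation of the activation function. We prove the corresponding Carl's type inequality for every Lipschitz activation, and a converse for H\"older classes under a mild regularity assumption. As a result, we characterize the bounded regular activations for which exponentially large weights attain the lower bound of Petrova and Wojtaszczyk.

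\noindent{\bf AMS subject classification:} 41A25, 41A46, 68T07

\noindent{\bf Key words:} neural networks, entropy numbers, free knot splines, horseshoes
\end{abstract}

\section{Introduction}
A neural network (NN) of fixed size can approximate every continuous function if neither its activation function nor the size of its parameters is restricted, see \cite{MP,Y21}. This paper is about the interplay of these two restrictions. We consider feed-forward NNs with a Lipschitz activation $\sigma$, width $W$, depth $L$ and parameters bounded by $w$. Petrova and Wojtaszczyk \cite{PW,PW2} proved Carl's type inequalities for such networks. For the unit ball $U^s$ of a H\"older space on $[0,1]^d$, they give
\begin{equation}\label{PW}
E(U^s,\Sigma(W,L,\sigma;w))_p\gtrsim [W^2L^2\log (Ww)]^{-s/d}.
\end{equation}
For fixed width, depth $n$ and $w=2^{n^\nu}$, the right side is $n^{-(2+\nu)s/d}$, which leaves room for an arbitrarily large gain from large weights. For ReLU there is no gain, since the rate is $n^{-2s/d}$ even without a bound on the weights, see \cite{Y18,Si}. Inequality \eqref{PW} sees only the Lipschitz constant of $\sigma$, and so it cannot tell which activations profit from large weights.

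We show that this is decided by a quantity $H_\sigma$, defined in \S\ref{S2}. It is essentially the logarithm of the number of polynomial pieces needed to approximate $\sigma$ with relative accuracy $1/w$. Our two main results, Theorems \ref{lower} and \ref{upper}, bound the error from below and from above by
\begin{equation}\label{main}
[W^2L^2(\log W+H_\sigma)]^{-s/d}.
\end{equation}
The lower bound has $\log(WL\log w)$ in place of $\log W$. It holds for every Lipschitz $\sigma$ and all $W,L,w$, and it comes with a Carl's type inequality for arbitrary uniformly bounded classes in $L_p$. The upper bound holds if $\sigma'$ is H\"older continuous at almost every point and the network is large enough compared with $\log w$. The two bounds evaluate $H_\sigma$ at different arguments, and they give the exact order when $H_\sigma$ grows regularly, see Corollary \ref{exact}.

No assumption on the growth of $H_\sigma$ is needed to decide when \eqref{PW} is sharp. In Corollary \ref{iff} we prove that the rate $n^{-(2+\nu)s/d}$ is attained for some $\nu>0$ and infinitely many $n$ if and only if a finite difference of $\sigma$ of bounded order oscillates at a polynomial rate. For example, this rate is attained for all $\nu$ and $n$ by $\sin t$ and by the analytic increasing sigmoidal function
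\begin{equation}\label{star}
\sigma_*(t):=\arctan t+\frac{\sin t}{4(1+t^2)},
\end{equation}
while for $\arctan t$ the exponent is $2s/d$ for all $\nu$. For $\nu<1/2$, every intermediate exponent occurs as well, see Corollary \ref{examples}.

The closest earlier work is that of Li, Shen, Yang and Zhang \cite{LSYZ}. They attain the optimal dependence on $W$ and $w$ at fixed depth for specially designed activations, and they ask which Lipschitz activations have this property. Corollary \ref{iff} answers the counterpart of their question for deep networks. Rates close to $(WL)^{-2s/d}$ are known for ReLU \cite{Y18,YZ,LSYZ0,Si,Ya} and, with unbounded weights, for common smooth activations \cite{ZLZ,YH}. Their proofs use the bit extraction technique of \cite{BMM}.

For the lower bound we replace the network by rational functions and count sign patterns, in the spirit of \cite{Ne,PS,Te,GJ}. For activations such as $\tanh$, one rational approximant of $\sigma$ would be enough. In general this costs a factor $L$, since $\sigma$ is needed with accuracy $w^{-L}$. We avoid the loss by refining all layers at the same time, as in on-line arithmetic \cite{TE}. For the upper bound we show that poor spline approximation forces a small network to be a horseshoe, and that every horseshoe can be used as a memory. Covering relations of this kind were used for depth separation in \cite{CNPW}.

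We proceed as follows. The notation is in \S\ref{S2}. In \S\ref{S3} we approximate NNs by rational functions, and in \S\ref{S4} we deduce the lower bounds. Horseshoes are constructed in \S\ref{S5} and applied in \S\ref{S6}. The corollaries are in \S\ref{S7}, the remaining questions in \S\ref{S8}, and one technical proof in \S\ref{S9}.

\section{Preliminaries}\label{S2}
Logarithms are to base $2$. The constants $c,C>0$, and those in $\lesssim$, $\gtrsim$, $\asymp$, may depend on $\sigma,d,s,p$ and on exponents that have been fixed, but not on $W,L,w$.

\subsection{Neural networks}
Let $\Omega=[0,1]^d$, let $\sigma:\R\to\R$ be $\Lambda$-Lipschitz, and let $W,L,w\ge2$. The set $\Sigma(W,L,\sigma;w)$ consists of the functions
$$
\Phi(y):=A^{(L)}\circ\bar\sigma\circ A^{(L-1)}\circ\cdots\circ\bar\sigma\circ A^{(0)}:\Omega\to\R .
$$
Here $\bar\sigma$ applies $\sigma$ to each coordinate of $\R^W$, the $A^{(\ell)}$ are affine, and $y\in[-w,w]^P$, $P\le CW^2L$, lists their weights and biases. There are no skip connections.

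\subsection{Model classes and entropy numbers}
For $\cK\subset L_p(\Omega)$, $1\le p\le\infty$, we put $E(\cK,\Sigma)_p:=\sup_{f\in\cK}\inf_{F\in\Sigma}\|f-F\|_{L_p}$. The entropy number $\epsilon_n(\cK)_p$ is the infimum of the radii for which $2^n$ balls cover $\cK$. We write $U^s$, $s>0$, for the unit ball of the H\"older--Zygmund space $B^s_\infty(L_\infty(\Omega))$.

\subsection{Spline complexity of the activation}
Let $I$ be a compact interval and $R\ge2$. We denote by $m(I,R)$ the least number of pieces of a piecewise polynomial of degree at most $\log R$ that approximates $\sigma$ uniformly on $I$ within $|I|/R$. No continuity is required. For $b\ge2$ and $n\in\mathbb N\cup\{\infty\}$, we define
\begin{equation}\label{H}
H_\sigma(b,n):=\sup\Big\{\frac{\log m(I,b^j)}{j}:\ j\in\mathbb N,\ j\le n,\ I\subset[-b,b],\ |I|\ge b^{-n}\Big\}.
\end{equation}
The same supremum over all $j$ and all $I\subset\R$ is denoted by $H^*_\sigma(b)$. Piecewise constants give $m(I,R)\le\Lambda R+1$, so that $H_\sigma(b,n)\le H_\sigma^*(b)\le\log b+C$.

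Given a degree and a tolerance, call an interval {\it good} if $\sigma$ is within this tolerance of a single polynomial of this degree on it. The {\it greedy partition} of an interval is built from the left, each piece being the longest good one. The union of two consecutive pieces is not good, and hence a good interval contains at most two knots.

\section{Neural networks are almost rational mappings}\label{S3}
\begin{theorem}\label{rational}
For every Lipschitz $\sigma$ and $A\in\mathbb N$, there is $C_0\in\mathbb N$ with the following property. Let $v:=C_0Ww$, and let $H:=H_\sigma(v,C_0L)$ if $\sigma$ is bounded and $H:=H^*_\sigma(v)$ otherwise. Put
$$
D:=(2^HWL\log v)^{C_0L}.
$$
There are at most $D$ rational functions of $(x,y)$, of degree at most $D$ and with positive denominators, whose median is within $2v^{-AL}$ of $\Phi(y)(x)$ on $\Omega\times[-w,w]^P$.
\end{theorem}
\begin{Proof}
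Let $u_\ell\in\R^W$, $\ell\le L$, be the argument of the $\ell$-th $\bar\sigma$, and let $u_{L+1}$ be the output. Then $\|u_\ell\|_\infty\le S/2$ for $\ell\le L$, where $S=v^a$, with $a=1$ if $\sigma$ is bounded and $a=L+1$ otherwise. Put
$$
K:=a+(A+1)L,\qquad \e_k:=Sv^{-k},\qquad B:=\lceil2^H\rceil .
$$
For $1\le k\le K$, take the greedy partition of $[-S,S]$ for degree $K\log v$ and tolerance $\e_k$. Let $X_k$ be its set of knots and $\sigma_k$ the resulting approximant. We use constants on pieces shorter than $\e_k/\Lambda$, so all coefficients of $\sigma_k$ are at most $2^{(L\log v)^C}$. By \eqref{H},
\begin{equation}\label{count}
\#(X_{k'}\cap I)\le 2B^{k'-k}\quad\hbox{if } |I|\le\e_k,\quad 0\le k<k'\le K .
\end{equation}

\step{Step 1: Search grids.}
Let $G_k$ consist of every $B^{k'-k}$-th point of $X_{k'}$, for all $k'\ge k$. Then $G_k\supset X_k$, and a gap of $G_k$ contains fewer than $B^{k'-k}$ points of $X_{k'}$. By \eqref{count}, the $2\e_k$-neighborhood of the gap contains at most $9B^{k'-k}$ points of $X_{k'}$ for each $k'>k$. It therefore contains at most $10BK$ points of $G_{k+1}$. Similarly, $\#G_1\le10BK$.

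\step{Step 2: Refining all layers together.}
Let $T:=K+L+2$ and fix shifts $\xi_1,\dots,\xi_T\in[0,\e_K/2]$, which are added to all coordinates. We define $u_\ell^k$, $1\le k\le K+1-\ell$, by
$$
u_1^k:=u_1+\xi_{k+2},\qquad u_{\ell+1}^k:=A^{(\ell)}\big(\bar\sigma_{k+1}(u_\ell^{k+1})\big)+\xi_{k+2\ell+2}.
$$
Since $Ww(1+\Lambda)\e_{k+1}\le\e_k/2$, induction gives $\|u^k_\ell-u_\ell\|_\infty\le\e_k$. In particular, $u_{L+1}^{K-L}$ is within $v^{-AL}$ of the output.

We compute these vectors in $T$ rounds. In round $t$, we compute all $u_\ell^k$ with $k+2\ell=t$ and, for $\ell\le L$, we find the gap of $G_k$ containing each coordinate. The vectors $u_{\ell-1}^{k+1}$ and $u_\ell^{k-1}$ were treated in round $t-1$. The gaps of the first tell us which pieces of $\sigma_{k+1}$ to evaluate. The gaps of the second, by Step 1, leave at most $10BK$ points of $G_k$ to compare with each coordinate. Thus a round consists of polynomial operations and at most $10BKWL$ simultaneous comparisons.

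\step{Step 3: Margins.}
Let each $\xi_t$ run over $q:=40BKWLT$ values with spacing $\e_K/(2q)$. Call a comparison {\it bad} if the two numbers differ by less than $\e_K/(4q)$. Given the earlier shifts, a comparison in round $t$ is bad for at most one value of $\xi_t$. Hence, for every $(x,y)$, at least three quarters of the $q^T$ choices of $\xi$ produce no bad comparison.

\step{Step 4: Removing the comparisons.}
Fix $\xi$. The state of the computation consists of $(x,y)$, the numbers computed so far, and the outcomes $\pm1$ of all comparisons so far. Any function of $n$ such outcomes is a multilinear polynomial in them, whose coefficients are bounded by its maximum modulus. This applies to the coefficients of the selected pieces and to the selected grid points.

Consequently, there is an integer $Q\le(BWL\log v)^C$, with $2^{-Q}\le v^{-AL}$, such that the computation is a composition of at most $CL\le Q$ maps acting on at most $Q$ variables. Each map is either polynomial, with degree at most $Q$ and sum of moduli of coefficients at most $2^Q$, or it replaces some variables by their signs. If no comparison is bad, all variables are bounded by $2^Q$, and signs are taken only of numbers of modulus at least $2^{-Q}$.

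Following Newman \cite{Ne}, we replace $\sign t$ by
$$
\frac{\pi(t)-\pi(-t)}{\pi(t)+\pi(-t)},\qquad \pi(t):=\prod_{|i|\le Q+1}(t+2^i)^{n}.
$$
The denominator is positive on $\R$. For $2^{-Q-1}\le t\le2^{Q+1}$ we have $|\pi(-t)/\pi(t)|\le3^{-n}$, so the error at $\pm t$ is at most $3^{1-n}$. Within distance $1$ of the true state, each polynomial map is $2^{CQ^2}$-Lipschitz. Thus $n=CQ^3$ changes the result by at most $2^{-Q}$. If the state is written over a common denominator, each map multiplies the degree by at most $Q^C$. We obtain a rational function of degree at most $Q^{CL}$ for each $\xi$, and Step 3 shows that their median has the required accuracy.
\end{Proof}

\section{Lower bounds for neural network approximation}\label{S4}
\begin{theorem}\label{lower}
Let $\sigma$ be Lipschitz and $\alpha>0$. For $A$ sufficiently large, let $v$ and $H$ be as in Theorem \ref{rational}, and put
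$$
N:=W^2L^2\,[H+\log(WL\log v)].
$$
{\rm (i)} If $p<\infty$ and $\cK\subset L_p(\Omega)$ consists of functions bounded by $1$, then
$$
\epsilon_{\lceil CN\log N\rceil}(\cK)_p\le E(\cK,\Sigma(W,L,\sigma;w))_p+N^{-\alpha}.
$$
{\rm (ii)} For $1\le p\le\infty$, we have $E(U^s,\Sigma(W,L,\sigma;w))_p\gtrsim N^{-s/d}$.
\end{theorem}
\begin{Proof}
Let $\mathcal F$ be the family, indexed by $y$, of the medians from Theorem \ref{rational}. For an even number of terms we take the lower median. Since $N\le v^{CL}$, the error $2v^{-AL}$ is negligible in both statements, and we may work with $\mathcal F$.

By Warren's theorem \cite{Wa,GJ}, $n\ge P$ polynomials of degree $D$ in $P$ variables have at most $(8eDn/P)^P$ sign patterns. Hence, for any $n\ge P$ points $x_i$ and levels $t_i$,
\begin{equation}\label{warren}
\#\{(\sign(F(x_i)-t_i))_{i\le n}:F\in\mathcal F\}\le(8eD^2n/P)^P .
\end{equation}
So $\mathcal F$ has pseudo-dimension at most $CP\log D\le CN$. A $[0,1]$-valued class of pseudo-dimension $n$ has an $\e$-net in $L_1$ with at most $e(n+1)(2e/\e)^n$ elements \cite{Ha}. We truncate $\mathcal F$ to $[-1,1]$, rescale, and take $\e=cN^{-\alpha p}$. This gives (i).

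For (ii), we argue as in \cite{MR}. Let $\psi$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $[1/4,3/4]^d$. For signs $\xi_i$, $i\in\{0,\dots,k-1\}^d$, the functions $f_\xi:=ck^{-s}\sum_i\xi_i\psi(k\cdot-i)$ lie in $U^s$. Suppose that each $f_\xi$ is within $c'k^{-s}$ in $L_1$ of some $F_\xi\in\mathcal F$, with $c'$ small. By averaging, there is $z\in[1/4,3/4]^d$ such that, for half of all $\xi$, we have $\sign F_\xi((i+z)/k)=\xi_i$ for all but $k^d/10$ indices. A Hamming ball of radius $k^d/10$ has at most $2^{k^d/2}$ elements. Thus $\mathcal F$ has at least $2^{k^d/2-1}$ sign patterns on $k^d$ points, and \eqref{warren} forces $k^d\le CN$.
\end{Proof}

\begin{remark}
Part {\rm (i)} fails for $p=\infty$. A ReLU network of fixed size outputs each of $cw$ disjointly supported hat functions of height $1$, whereas $N\asymp\log\log w$ as $w\to\infty$.
\end{remark}

\section{Spline complexity produces horseshoes}\label{S5}
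We call a point $t_0$ {\it regular} if $\sigma'(t_0)$ exists and, for some $C,\eta>0$, we have $|\sigma'(t)-\sigma'(t_0)|\le C|t-t_0|^\eta$ for almost all $t$. We call $\sigma$ {\it regular} if it is Lipschitz, not affine, and almost every point is regular. A non-affine Lipschitz function is regular if, for example, it is piecewise $C^2$, or $\sigma'$ is H\"older continuous, or $\sigma'$ has locally bounded variation.

In \S\ref{S5} and \S\ref{S6}, $\sigma$ is regular, $b$ is large, and all networks have parameters bounded by $b^C$. This is preserved under composition, which only multiplies adjacent affine maps. Since $\sigma$ is not affine, some difference $\tilde\sigma:=\sigma(\cdot+h_0)-\sigma$ is not constant. It is bounded and regular, and it costs two neurons. By \cite{LLPS}, $\tilde\sigma$-networks with one hidden layer are dense in the continuous functions on every compact subset of $\R^n$.

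\subsection{Two building blocks}
\begin{lemma}\label{blocks}
{\rm (i)} For each $A$, there is a one-layer network $G(\beta,u)$ of width $4$ with $G(0,u)=0$ and $|G(\beta,u)|\le C|u|$, such that all difference quotients of $\phi:=G(1,\cdot)$ on $[-b^A,b^A]$ are within $b^{-A}$ of $1$.

{\rm (ii)} There is a fixed one-layer network $g$, bounded on $\R$, such that for some $\eta>0$,
$$
\tfrac65\le g(t)/t,\quad |g(t)|\le1,\quad |g(t)/t-\tfrac32|\le C|t|^\eta\qquad\hbox{if } 0<|t|\le\tfrac34,
$$
$$
|g(t)\mp1|\le\min\{\tfrac12|t\mp1|,\ C|t\mp1|^{1+\eta}\}\qquad\hbox{if } |t\mp1|\le\tfrac14 .
$$
\end{lemma}
\begin{Proof}
Take regular points $t_0,t_1$ with $\sigma'(t_0)\ne\sigma'(t_1)$, and put $t_\beta:=(1-\beta)t_0+\beta t_1$. Then (i) holds for
$$
G(\beta,u):=\frac{\sigma(t_\beta+hu)-\sigma(t_\beta)-\sigma(t_0+hu)+\sigma(t_0)}{h(\sigma'(t_1)-\sigma'(t_0))},\qquad h=b^{-C}.
$$
Part (ii) is proved in the Appendix.
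\end{Proof}

We call $G$ a {\it gate} and an iterate of $\phi$ a {\it wire}. A wire of length at most $b$ carries a signal with relative error at most $2b^{1-A}$.

\subsection{Oscillation of finite differences}
We say that a function {\it crosses a band of height $\delta$ at least $M$ times on $I$} if it maps each of $M$ disjoint closed subintervals of $I$ over one and the same interval of length $\delta$.

\begin{lemma}\label{osc}
Let $R\ge C$, $m:=m(I,R)\ge(\log R)^{20}$, and $r:=\lceil20\log R/\log m\rceil$. For some $0<h\le|I|$, the difference $\Delta_h^r\sigma$ crosses a band of height $|I|R^{-3}$ at least $\sqrt m$ times on $I$.
\end{lemma}
\begin{Proof}
After rescaling both axes, we may assume that $I=[0,1]$. Note that $10\le r\le\log R$. The greedy partition for degree $r-1$ and tolerance $1/R$ has at least $m$ pieces, which we join in pairs. By Whitney's theorem in the form of Sendov \cite{Se}, the error of approximation on $J$ by polynomials of degree $r-1$ is at most $6\sup\{|\Delta^r_t\sigma(x)|:[x,x+rt]\subset J\}$. So each pair contains an interval $[x,x+rt]$ with $|\Delta_t^r\sigma(x)|\ge1/(6R)$.

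Since $|\Delta_t^r\sigma|\le2^r\Lambda t$, we have $t\ge cR^{-2}$. Hence there is $\lambda\le1/r$ such that $\lambda\le t\le2\lambda$ for at least $cm/\log R$ of these points $x$, and they are $\lambda$-separated.

Next we find a common step. Expanding both sides shows that, for every $u$,
$$
\Delta_t^r\sigma(x)=\sum_{i=1}^r(-1)^i\binom ri\big[\Delta^r_{iu}\sigma(x+it)-\Delta^r_{t+iu}\sigma(x)\big].
$$
For each $u\in(0,\lambda)$, one of the $2r$ differences on the right has modulus at least $\delta:=2^{-r}/(12R)$. Thus the steps $h\in(0,2r\lambda)$ for which $|\Delta_h^r\sigma(x')|\ge\delta$ at some $x'\in[x,x+2r\lambda]$ have measure at least $\lambda/(2r)$. By averaging, one step $h$ and one sign, say $\Delta^r_h\sigma(x')\ge\delta$, serve at least $cm/(r^2\log R)$ of the points $x$.

If $\Delta^r_h\sigma>\delta/2$ on $[x',x'+rqh]$ for an integer $q$, then
$$
q^r\delta/2\le\sum_{0\le i_1,\dots,i_r<q}\Delta_h^r\sigma\big(x'+(i_1+\dots+i_r)h\big)=\Delta^r_{qh}\sigma(x')\le2^{r+1}\Lambda q .
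$$
This fails for some $q\le CR^{1/(r-1)}\le Cm^{1/10}$. Therefore $\Delta_h^r\sigma$ maps $[x,x+4r^2q\lambda]$ over $[\delta/2,\delta]$, and $\delta/2\ge R^{-3}$. We keep every $(4r^2q+1)$-th point $x$ and discard the last one. The remaining intervals are disjoint and lie in $I$, so that $h\le1$. Their number is at least $cm^{9/10}(\log R)^{-5}-1\ge\sqrt m$.
\end{Proof}

\subsection{Horseshoes}
A network $T:\R\to\R$ is a {\it horseshoe with $M$ branches on} $[0,\rho]$, $0<\rho\le1$, if there are $M$ disjoint closed intervals $J\subset[0,\rho]$ with $T(J)\supset[0,\rho]$. By backward induction, for any branches $J_0,\dots,J_{n-1}$ there is a {\it seed} $\zeta$ with $T^{\circ t}(\zeta)\in J_t$ for all $t<n$.

\begin{lemma}\label{horse}
{\rm (i)} Let $I\subset[-b,b]$, $R=b^j$, $r\le\min\{\log R,b\}$, and $0<h\le|I|$. If $\Delta^r_h\sigma$ crosses a band of height $|I|R^{-3}$ at least $M$ times on $I$, then there is a horseshoe of width $r+C$ and depth $5j+1$ with $M$ branches on $[0,|I|/(2b)]$.

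{\rm (ii)} For $C\le M\le b$, there is a one-layer horseshoe of width $4M^6$ with $M$ branches on $[0,1]$.
\end{lemma}
\begin{Proof}
(i) Let $t_I$ be the left end of $I$, $\gamma$ the center of the band, and $\rho:=|I|/(2b)$. The layer $z\mapsto2^{-r}[\Delta_h^r\sigma(t_I+2bz)-\gamma]$ maps $M$ disjoint subintervals of $[0,\rho]$ over $[-\rho R^{-4},\rho R^{-4}]$. We append $5j$ layers $b\phi$. Each of them maps $[-\e,\e]$, $\e\le1$, over $[-b\e/2,b\e/2]$, and $(b/2)^{5j}\ge R^4$.

(ii) Choose $t_1,t_2$ with $\tilde\sigma(t_1)\neq\tilde\sigma(t_2)$, and put
$$
\psi(t):=\frac{1}{\tilde\sigma(t_1)-\tilde\sigma(t_2)}\int_0^1[\tilde\sigma(at+t_1)-\tilde\sigma(at+t_2)]\,da .
$$
Then $\psi(0)=1$, and the substitution $u=at$ gives $|\psi(t)|\le C/|t|$. So $F(z):=\sum_{i=1}^M\psi(M^3(z-i/M))$ is within $C/M$ of $1$ at the points $i/M$, and within $C/M$ of $0$ at the points $(i-\frac12)/M$. Riemann sums with $M^5$ terms change $F$ on $[0,1]$ by at most $C/M$. After this replacement, $3F-1$ is the required network.
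\end{Proof}

\section{Upper bounds for neural network approximation}\label{S6}
\subsection{Horseshoes as memory}
\begin{theorem}\label{memory}
Let $\sigma$ be regular. For every $C_1$, there is $C_0$ with the following property. Let $W\ge C_0$, $b\ge WL$, and $w\ge b^{C_0}$. Suppose that there is a horseshoe $T$ of width at most $W/2$, depth $j$ and parameters bounded by $b^{C_1}$, with $M\ge2$ branches on $[0,\rho]$. If
\begin{equation}\label{depth}
L\ge\big[(j\log b)^2+\log_b(1/\rho)\big](\log WL)^{C_0},
\end{equation}
then, with $\tau:=j^{-1}\log M$,
$$
E(U^s,\Sigma(W,L,\sigma;w))_\infty\le C_0(W^2L^2\tau)^{-s/d}.
$$
\end{theorem}
\begin{Proof}
Put $k:=\lceil\log(WL\log b)\rceil$, so that $2^k\le b^3$. We take the exponent $A$ in Lemma \ref{blocks} sufficiently large. A signal {\it represents} an integer if it is within $1/4$ of it. Signals that have to wait are sent along wires, and bits along iterates of $\beta\mapsto(1+g(2\beta-1))/2$. We use two further conventions.

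{\it Exact bits.} If $2^{-\ell}\le|u|\le5/4$, then Lemma \ref{blocks}(ii) shows that $(1+g^{\circ C(\ell+k)}(u))/2$ is within $b^{-C_2L}$ of ${\bf 1}_{u>0}$. Indeed, the iterates come close to $\pm1$ in $C\ell$ steps and then converge superlinearly, while $L\log b\le2^k$. Here $C_2$ is as large as we wish. On the other hand, a network of width $W$ and depth $L$ is $b^{CL}$-Lipschitz in each of its intermediate signals. If we replace all such approximate bits by exact ones, in order of appearance, its output changes by at most $b^{-L}$. We therefore treat these bits as exact.

{\it Routines.} A routine is a ReLU network of bounded width and depth $Ck$ with bounded parameters, whose inputs and outputs may be scaled by factors up to $2^{\pm Ck}$. Routines can extract blocks of binary digits from represented integers below $2^{Ck}$ and test such integers for equality. They compute integer parts of numbers below $2^{Ck}$ that keep a fixed distance from $\mathbb Z$, and medians of boundedly many numbers. They approximate products, and hence B-splines, within $2^{-Ck}$; see \cite{Y17,Y18,DHP}. The network $G((1+g^{\circ Ck}(u))/2,u)$ approximates $u_+$ on $[-1,1]$ within any prescribed power of $2^{-k}$. Routines amplify errors by at most $2^{Ck}$. So each of them is carried out within $2^{-Ck}$, on all inputs bounded by $2^{Ck}$, by a $\sigma$-network of bounded width and depth $Ck^2$.

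\step{Step 1: Selecting one of $n$ signals.}
Let an integer $a=\sum a_i2^i<2^k$ be represented, and let $0<\xi<1$. We extract the bits $a_i$ one after another and apply the maps
\begin{equation}\label{power}
e\mapsto G(1-a_i,e)+\xi^{2^i}G(a_i,e),
\end{equation}
starting from $e=1$. This gives $\xi^a$ with relative error $2b^{1-A}$, using bounded width and depth $Ck^3$. Since the bits are exact, the result depends only on $a$, and not on the signal that represents it.

Let $\kappa$ be a large constant. In this way we produce $e\approx(2/3)^{\kappa(a+1/2)}$, and we put $p_t:=g^{\circ\kappa t}(e)$. Until the iterates of $e$ exceed $3/4$, they grow geometrically, so that $g^{\circ i}(e)\asymp(3/2)^ie$ by Lemma \ref{blocks}(ii). After that they approach $1$. Hence $|p_t|\le1/4$ for $t\le a$, and $|p_t-1|\le1/4$ for $t>a$.

Suppose that signals $o_0,\dots,o_{n-1}\in[-2,2]$ arrive at intervals of $\kappa$ layers, and that $a<n$. Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ up to $1/4$, and equal to $1$ from $3/4$ on. Let $Q$ be a fixed one-layer network within $1/8$ of $(1-\chi(p))\chi(o)+\chi(p)\chi(y)$ on $[-3,3]^3$. We iterate $y_{t+1}:=Q(p_t,o_t,y_t)$ from $y_0=0$, with wires in between. If $o_a$ is within $1/4$ of a bit, then the final value of $y$ is within $1/4$ of the same bit.

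\step{Step 2: One real number per parameter.}
Let $\theta\in[0,1]^{V\times V\times n}$, and let an address $\alpha=(i,i',a)$ be represented. Using $2V$ routines in parallel, we compute the unit vectors $e,e'\in\{0,1\}^V$ supported at $i$ and $i'$. We apply Step 1 to
$$
o_t:=\sum_lG\Big(e_l,\sum_{l'}\theta_{l,l',t}\,e'_{l'}\Big)=\phi(\theta_{i,i',t}).
$$
This takes width $CV$ and depth $C(n+k^3)$. The output $Y_\alpha(\theta)$ depends only on $\alpha$ and $\theta$, and it is continuous in $\theta$. We have $Y_\alpha\le1/4$ if $\theta_\alpha=0$, and $Y_\alpha\ge3/4$ if $\theta_\alpha=1$.

The Poincar\'e--Miranda theorem states that a continuous map on a cube has a zero if each of its components has opposite weak signs on the corresponding pair of faces. So, for {\it any} numbers $\zeta_\alpha\in[0,1]$, there is $\theta$ with
\begin{equation}\label{recall}
2Y_\alpha(\theta)-\tfrac12=\zeta_\alpha\quad\hbox{for all }\alpha .
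\end{equation}

\step{Step 3: Many branches per real number.}
Let $q:=k^3$. The iterate $T^{\circ q}$ is a horseshoe with $M^q$ branches. It is $2^{\ell}$-Lipschitz with $\ell:=Cqj\log b\le L$, so each branch has length at least $\rho2^{-\ell}$. At least $M^q/(\ell+1)$ branches have lengths in a common range $[\lambda/2,\lambda]$. Keeping only evenly spaced members of this list, we find $M_1:=\lfloor M^{q/3}\rfloor$ branches with mutual distances at least $M_1\lambda$. Note that $M_1\le2^\ell$, and that $M_1$ exceeds any fixed power of $L$.

We feed the output \eqref{recall} into $n':=\lceil n/(qj)\rceil$ consecutive copies of $T^{\circ q}$, and call their inputs $z_0,\dots,z_{n'-1}$. Let a second address $t<n'$ be represented. Each copy is deep enough for a routine running alongside to produce the exact bit ${\bf 1}_{t=t'}$ for the next index $t'$. We add the signals $G({\bf 1}_{t=t'},z_{t'})$ on a wire, and then multiply by $1/(2\rho)$, using $\lceil\log_b(1/\rho)\rceil+1$ further layers.

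The result is $\Psi_t(z_t)$, where $\Psi_t(0)=0$ and the difference quotients of $\Psi_t$ on $[0,\rho]$ lie between $1/(3\rho)$ and $1/\rho$. For each $t$, the images of the selected branches are therefore $M_1$ intervals in $[0,1]$. They have lengths at most $\lambda_1:=\lambda/\rho$ and mutual distances at least $M_1\lambda_1/3$. We call them the {\it cells} of $t$.

\step{Step 4: Reading the cell.}
We know nothing more about the positions of the cells, and so we label them by hashing. Starting from $u_0=\Psi_t(z_t)$, we iterate
$$
u_{i+1}:=\tfrac32\Theta(u_i)-\tfrac34\sign(u_i-\vartheta_i),\qquad 0\le i<i_0 .
$$
Here $\Theta$ is a wire, $|\vartheta_i|\le1/10$, and $i_0\le C\ell$ is the least integer with $(3/2)^{i_0}M_1\lambda_1\ge20$. All $u_i$ lie in $[-1,1]$. As long as two orbits have the same signs, their initial distance has been multiplied by $(3/2)^i$, up to a factor $2$. So the image of a cell on which the signs have been constant has length at most $C/M_1$.

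We discard a cell if its image at some stage comes within $1/M_1$ of $\vartheta_i$. For independent uniform $\vartheta_i$, the expected number of discarded cells, over all $t$, is at most $Cn'i_0\le M_1/2$. We fix thresholds for which this bound holds. On the remaining cells, each sign is constant and is computed in $C\ell$ layers. Distinct remaining cells of the same $t$ have distinct sign words, since otherwise their final distance would exceed $2$.

Let $\mu:=\lfloor\frac14\log M_1\rfloor$, and label the cells by applying a random affine map $\mathbb F_2^{i_0}\to\mathbb F_2^\mu$ to their sign words, as in \cite{CW}. For a fixed $t$, the labels are uniform and pairwise independent. By Chebyshev's inequality, a given label is missed with probability at most $2^{\mu+1}/M_1$. Since $n'2^{2\mu+1}<M_1$, we can fix a map for which every label occurs for every $t$.

Given a third address $\iota<\mu$, we compute bit $\iota$ of the label as a running parity. At stage $i$, the required matrix entry is obtained by comparing $\iota$ successively with $0,\dots,\mu-1$. The whole reading has bounded width and depth $C\ell^2k^2$.

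Now prescribe $n'$ labels for each $\alpha$, and let $\zeta_\alpha$ be a seed for branches with these labels. Since $n'\mu\ge cn\tau$, we have stored $cV^2n^2\tau$ arbitrary bits. After rounding the ranges of the addresses down to powers of $2$, a routine splits a single address into its parts. We take $V=\lfloor cW\rfloor$. Then {\it any table of $S\le cW^2L^2\tau$ bits is read by a network of width $3W/4$ and depth}
\begin{equation}\label{cost}
\frac{C\sqrt S}{W\sqrt\tau}+D_0,\qquad D_0:=C[(j\log b)^2k^8+\log_b(1/\rho)] .
\end{equation}
We finish this network by making its answer an exact bit. Since $g$ is bounded, the answer is then bounded by a constant even when the input represents no address.

\step{Step 5: Encoding a function.}
Let $\mathcal B$ be a tensor product B-spline of order greater than $s+1$. By \cite{DP}, every $f\in U^s$ has an expansion
$$
f=\sum_{i\ge0}2^{-is}\sum_{\gamma\in\mathbb Z^d}c_{i,\gamma}\,\mathcal B(2^i\cdot-\gamma)\quad\hbox{on }\Omega,\qquad |c_{i,\gamma}|\le C .
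$$
We keep the levels $i\le J$ and $\lceil(s+1)(J-i)\rceil+1$ binary digits of each coefficient. The resulting function $\tilde f$ satisfies $\|f-\tilde f\|_\infty\le C2^{-Js}$. Each digit position at level $i$ gives a table of $C2^{id}$ bits.

Consider the points $x+\frac{l}{2d+1}2^{-J}(1,\dots,1)$, $l=0,\dots,2d$. Call $l$ {\it safe} if every coordinate of this point, multiplied by $2^J$, is at distance at least $1/(4d+4)$ from $\mathbb Z$. Each coordinate of $x$ spoils at most one $l$. For a safe $l$, routines find the dyadic cubes containing the shifted point. This gives, at each level, a bounded list of indices that includes all B-splines not vanishing at $x$. We read the digits of their coefficients and add up the terms, one after another. The result is $\tilde f(x)$ within $2^{-Js}$. For the other $l$, it is at least bounded by $2^{Ck}$. As in \cite{LSYZ0}, we do this for all $l$ and take the median.

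The network has width at most $W$. By \eqref{cost}, its depth is at most
$$
C\sum_{i\le J}(J-i+1)\Big(\frac{2^{id/2}}{W\sqrt\tau}+D_0\Big)\le\frac{C2^{Jd/2}}{W\sqrt\tau}+CJ^2D_0 .
$$
Let $J\le Ck$ be maximal with $2^{Jd}\le c'W^2L^2\tau$, where $c'$ is small. By \eqref{depth}, the depth is at most $L$, and a wire makes it equal to $L$.
\end{Proof}

\subsection{The converse to the lower bound}
\begin{theorem}\label{upper}
Let $\sigma$ be regular. There is $C_0$ such that, if
$$
W\ge C_0,\qquad b\ge WL,\qquad w\ge b^{C_0},\qquad L\ge(n\log b)^2(\log WL)^{C_0},
$$
then $E(U^s,\Sigma(W,L,\sigma;w))_\infty\lesssim(W^2L^2\log W)^{-s/d}$. If, in addition, $H:=H_\sigma(b,n)\ge10\log L$ and $WH\ge C_0\log b$, then
$$
E(U^s,\Sigma(W,L,\sigma;w))_\infty\lesssim(W^2L^2H)^{-s/d}.
$$
\end{theorem}
\begin{Proof}
The first bound follows from Theorem \ref{memory} and Lemma \ref{horse}(ii). For the second, let $I$ and $j$ attain the supremum in \eqref{H}, and put $R=b^j$. Then $m(I,R)\ge L^{10}\ge(\log R)^{20}$. Lemmas \ref{osc} and \ref{horse}(i) give a horseshoe of width at most $20H^{-1}\log b+C\le W/2$ and depth at most $6n$, with $\tau\ge H/12$ and $\log_b(1/\rho)\le n+2$. We apply Theorem \ref{memory} again.
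\end{Proof}

The requirement that $L$ exceed $(\log b)^2$ comes from Step 4. It can be dropped when the branches are in known positions.

\begin{theorem}\label{cosine}
Let $\sigma\in C^\infty$ be Lipschitz. Assume that, for all large $b$, a one-layer network of bounded width with parameters at most $b^C$ approximates $\cos t$ on $[-b,b]$ within $1/100$. There is $C_0$ such that
$$
E(U^s,\Sigma(W,L,\sigma;w))_p\asymp(W^2L^2\log w)^{-s/d}
$$
whenever $W\ge C_0$, $w\ge(WL)^{C_0}$ and $L\ge[\log(W\log w)]^{C_0}$.
\end{theorem}
\begin{Proof}
The lower bound is Theorem \ref{lower}. For the upper bound, we take $b=w^c$ and replace Steps 3 and 4 above.

Let $\mu$ be maximal with $10\cdot100^\mu\le b$. For $\beta\in\{0,1\}^\mu$, put $J_\beta:=\frac12\sum_{\iota<\mu}\beta_\iota100^{-\iota}+[0,100^{-\mu}]$. The approximant of $2\cos(2\pi100^\mu z)$, followed by a wire, is a horseshoe of depth $\kappa$ with branches $J_\beta$ on $[0,1]$. We apply $n$ copies of it to the output \eqref{recall}.

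If $z_t\in J_\beta$, then $o_t:=\frac12(1-\cos(2\pi100^\iota z_t))$ is within $1/100$ of $\beta_\iota$. We obtain $100^\iota=100^\mu\cdot100^{-(\mu-\iota)}$ once, by \eqref{power}. Second differences of $\sigma$ at a point where $\sigma''\ne0$ approximate squares, and hence products, on $[-b,b]$ within $b^{-2}$. So $o_t$ is computed within $1/10$ by two layers of bounded width, and Step 1 selects the required $t$. This gives \eqref{cost} with $\tau\asymp\log b$ and $D_0=Ck^3$. Step 5 is unchanged.
\end{Proof}

\section{When large weights help}\label{S7}
In this section $1\le p\le\infty$, and $E_n(W,\nu):=E(U^s,\Sigma(W,n,\sigma;2^{n^\nu}))_p$. We begin with the activations for which \eqref{PW} is sharp.

\begin{cor}\label{iff}
For a bounded regular $\sigma$, the following are equivalent.

{\rm (i)} There are $W$ and $\nu>0$ such that $\liminf_{n\to\infty}n^{(2+\nu)s/d}E_n(W,\nu)<\infty$.

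{\rm (ii)} There is $A\ge1$ such that, for arbitrarily large $R$, one can find an interval $I\subset[-R,R]$ with $\log(1/|I|)\le(\log R)^A$, and a difference $\Delta_h^r\sigma$ with $r\le A$ and $0<h\le|I|$, which crosses a band of height $|I|R^{-3}$ at least $R^{1/A}$ times on $I$.
\end{cor}
\begin{Proof}
Assume (i). By Theorem \ref{lower}, we have $H_\sigma(v,Cn)\ge c\log v$ for infinitely many $n$, where $v\asymp2^{n^\nu}$. So $m(I,R)\ge R^c$ for some $R=v^j$ and some $I\subset[-R,R]$ with $\log(1/|I|)\le Cn\log v\le C(\log R)^{1+1/\nu}$. Lemma \ref{osc} gives (ii).

Assume (ii). Lemma \ref{horse}(i), with $b=R$, gives a horseshoe of bounded width and depth, with $\tau\ge c\log R$ and $\log_b(1/\rho)\le C(\log R)^A$. We apply Theorem \ref{memory} with $W$ fixed, $\nu=1/(A+3)$, and $L=n=\lceil(C_0\log R)^{1/\nu}\rceil$.
\end{Proof}

\begin{cor}\label{exact}
Let $\sigma$ be bounded and regular. Assume that $H_\sigma(b,1)\asymp H_\sigma(b,\infty)\asymp\mathcal H(b)$ for large $b$, where $\mathcal H$ is nondecreasing and $\mathcal H(b^2)\lesssim\mathcal H(b)$. For every $A$, there is $C_0$ such that
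$$
E(U^s,\Sigma(W,L,\sigma;w))_p\asymp[W^2L^2(\log W+\mathcal H(w))]^{-s/d}
$$
whenever $(WL)^{C_0}\le w\le2^W$ and $(\log w)^2(\log WL)^{C_0}\le L\le W^A$.
\end{cor}
\begin{Proof}
Here $\log(WL\log w)\asymp\log W$, so Theorem \ref{lower} gives the lower bound. For the upper bound, we use Theorem \ref{upper} with $n=1$ and $b=w^c$. Its first estimate suffices if $H_\sigma(b,1)<10\log L$, and its second estimate applies otherwise.
\end{Proof}

\begin{cor}\label{examples}
Let $W$ be fixed and sufficiently large, and let $n\to\infty$.

{\rm (i)} If $\sigma$ is ReLU, $\tanh$, the logistic function, $\arctan$, softplus or GELU, then for all $\nu>0$,
$$
(n^2\log n)^{-s/d}\lesssim E_n(W,\nu)\lesssim n^{-2s/d}.
$$

{\rm (ii)} Let $\sigma=\cos\psi$, where $\psi(t)=\exp([\ln(2+t^2)]^\theta)$ and $0<\theta<1$. Then for $0<\nu<1/2$,
$$
E_n(W,\nu)\asymp n^{-(2+\theta\nu)s/d}.
$$

{\rm (iii)} If $\sigma=\sin$, or $\sigma=\sigma_*$ from \eqref{star}, then $E_n(W,\nu)\asymp n^{-(2+\nu)s/d}$ for all $\nu>0$.
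\end{cor}
\begin{Proof}
We use the following consequence of Taylor's formula. Suppose that $\sigma'$ is analytic and bounded by $D\ge1$ in a disc of radius $\varrho$ about $t$. Then, on an interval $J\ni t$ with $|J|\le\varrho/(8D)$, the function $\sigma$ is within $|J|/R$ of a polynomial of degree at most $\log R$.

(i) Here $\sigma'$ is analytic and bounded in sectors about the two half-axes. On $I\cap\{|t|\le|I|/(\Lambda R)\}$ we use a constant. The rest of $I$ splits into $C\log R$ intervals $J$ with $|J|\le c\operatorname{dist}(J,0)$. Hence $H^*_\sigma(v)\lesssim\log\log v$. We apply Theorem \ref{lower}, and the first part of Theorem \ref{upper} with $b=WL$.

(ii) For $|t|\le v$, the above hypothesis holds with $D=\exp(C\ln^\theta v)$ and $\varrho=(1+|t|)/D$. So $m(I,R)\le CD^2\log v$ for $I\subset[-v,v]$, and $H_\sigma(v,\infty)\lesssim(\log v)^\theta$. On the other hand, $z\mapsto\sigma(bz)$ is a horseshoe with at least $c\psi(b)$ branches on $[0,1]$. We apply Theorems \ref{lower} and \ref{memory}, with $b=w^c$.

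(iii) This is Theorem \ref{cosine}. For $\sigma_*$, take $t_0\in2\pi\mathbb Z$ with $t_0\asymp b^2$. Then, for $|t|\le b$,
$$
t_0^2\,[\sigma_*(t_0+t+\pi/2)-\sigma_*(t_0+t-\pi/2)]=\pi+\tfrac12\cos t+O(1/b).
$$
The function $\sigma_*$ is increasing, since $(1+t^2)\sigma_*'(t)\ge1/2$.
\end{Proof}

\section{Conclusion}\label{S8}
Large weights improve approximation rates to the extent that they expose oscillation in the activation function. If $\sigma$ is well approximated by splines, the network is close to rational functions of low degree. If it is not, a finite difference of $\sigma$ yields a horseshoe, and each parameter stores one of its orbits.

Three questions remain open. First, our general upper bound needs depth at least $(\log w)^2$, so it does not settle the characterization problem of \cite{LSYZ} at fixed depth. Second, regularity of $\sigma$ is used to obtain exact bits, and we do not know whether Corollary \ref{iff} holds without it. Third, Theorem \ref{lower} retains the term $\log\log w$. For $\tanh$ networks of fixed width with no bound on the weights, we therefore do not close the gap between the exponent $2s/d$ and the limit $4s/d$ that follows from \cite{KM}.

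\section{Appendix}\label{S9}
\begin{Proof}[Proof of Lemma \ref{blocks}(ii)]
Let $Y$ be the space of continuous functions on $[-5/4,5/4]$ that are differentiable at the points $z=0,\pm1$, with the norm
$$
\|f\|_\infty+\sum_z\|D_zf\|_\infty,\qquad D_zf(t):=\frac{f(t)-f(z)}{t-z}.
$$
Let $\mathcal V\subset Y$ be the span of the functions $\tilde\sigma(at+u)$ for which $u$ and $u\pm a$ are regular points of $\tilde\sigma$. We claim that all polynomials lie in the closure of $\mathcal V$.

A bounded functional $\mathcal L$ on $Y$ is a sum of integrals of $f$ and of the $D_zf$ against finite measures. Suppose that it vanishes on $\mathcal V$. Then, for each $a$, it vanishes on $\tilde\sigma(a\cdot+u)$ for almost all $u$. Let $\omega$ be a nonconstant mollification of $\tilde\sigma$. By Fubini's theorem, $\mathcal L(\omega(a\cdot+u))=0$ for all $a,u$. Differentiating $i$ times at $a=0$ gives $\omega^{(i)}(u)\mathcal L(t^i)=0$. Since $\omega$ is bounded and nonconstant, it is not a polynomial, and so $\mathcal L(t^i)=0$ for all $i$. The Hahn--Banach theorem proves the claim.

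Let $P_0(t):=(3t-t^3)/2$. The values and derivatives at $0,\pm1$ define a continuous linear map from $Y$ to $\R^6$, and the image of $\mathcal V$ is closed. After a small correction of an approximant, we therefore find $g\in\mathcal V$ that has the same six data as $P_0$ and satisfies $\|g-P_0\|_Y\le1/100$.

For $0<|t|\le3/4$, we have $P_0(t)/t\ge39/32$ and $|P_0(t)|\le0.92$. For $|t\mp1|\le1/4$, we have $|P_0(t)\mp1|\le\frac{13}{32}|t\mp1|$. This gives the inequalities that do not involve $\eta$. The other two follow from $g'(0)=3/2$ and $g'(\pm1)=0$, because at $0,\pm1$ every neuron of $g$ is evaluated at a regular point. Finally, $g$ is bounded on $\R$ because $\tilde\sigma$ is.
\end{Proof}

\end{document}
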